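\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,a4wide}
\usepackage{hyperref}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xb}{\bar{x}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Sel}{\mathcal{S}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Necessary and Sufficient Constraint Qualifications for Continuous-Time Nonlinear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AKKT-regularity, introduced by Moreira, do Monte and de Oliveira, is the weakest constraint qualification under which asymptotic Karush-Kuhn-Tucker (AKKT) solutions of a continuous-time program are KKT solutions, when objective gradients are integrable and multipliers must be essentially bounded. We determine the weakest such qualification for every pair of integrability classes of gradients and multipliers. It consists of a finite-dimensional regularity property at almost every time and an integrability condition on one scalar function, the Hoffman constant of the linearized constraints. Replacing the first part by Guignard's condition gives the weakest qualification under which local optimal solutions are KKT solutions. The proof rests on an exact description of the AKKT solutions. It also shows that the original AKKT-regularity holds only when the active constraints vanish identically near the solution. Finally, we give sufficient criteria for the new qualifications. For analytic or semialgebraic constraints, it is enough to verify the Mangasarian-Fromovitz or the constant rank condition with time treated as an additional variable: bounded objective gradients then give multipliers in $L^q$ for some $q>1$.
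\end{abstract}

\section{Introduction}

Continuous-time programming originates in Bellman's study of bottleneck processes \cite{Bellman}. Optimality conditions for nonlinear problems were obtained by Reiland \cite{Reiland} and Zalmai \cite{Zalmai}, among others. For problems with both equality and inequality constraints, do Monte and de Oliveira derived Karush-Kuhn-Tucker (KKT) conditions with essentially bounded multipliers under full rank, Mangasarian-Fromovitz and constant rank assumptions \cite{MO19,MO20,MO21}. These assumptions are sufficient, but not necessary. In finite dimensions, by contrast, Gould and Tolle \cite{GT} showed that Guignard's qualification is exactly what is needed for the KKT conditions to hold at a minimizer of every objective.

Sequential optimality conditions, such as the approximate KKT (AKKT) conditions of \cite{AHM}, hold at minimizers without any qualification and describe the limit points of algorithms. In finite dimensions, the weakest qualifications under which they imply the KKT conditions are the cone-continuity property (CCP) \cite{CCP} and its variants \cite{Strict}. Counterparts were developed for Banach spaces in \cite{BKMW} and for optimal control in \cite{AWMP}. For continuous-time programs, pointwise asymptotic KKT (pw-AKKT) solutions were introduced in \cite{AKKT}. Moreira, do Monte and de Oliveira \cite{Source} then defined AKKT-regularity as an inclusion between two subsets of $L^1$. They proved that it is a constraint qualification, and that it is the weakest one under which pw-AKKT solutions are KKT solutions.

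That theorem asks for bounded multipliers for all objectives with integrable gradient. As we shall see, this is possible only if, at almost every time, all active constraints vanish identically near the solution. Even the constraint $x(t)=0$ is excluded. It therefore remains to determine when pw-AKKT solutions are KKT solutions in the presence of nontrivial active constraints.

In this paper we answer this question for arbitrary classes $X$ of objective gradients and $Y$ of multipliers, the case of \cite{Source} being $(X,Y)=(L^1,L^\infty)$. Our main result, Theorem \ref{main}, gives a necessary and sufficient condition in two parts: two cones in $\R^n$ must coincide at almost every time, and the Hoffman constant $\kappa(t)$ of the linearized constraints must multiply $X$ into $Y$. For $X=L^a$ and $Y=L^b$ with $b\le a$, the second part means $\kappa\in L^q$, where $1/q=1/b-1/a$. No other uniformity in time is needed. The same theorem identifies the weakest qualification under which local optimal solutions are KKT solutions. We also prove that, for analytic or semialgebraic constraints, the time derivatives may be used to verify the new condition. For instance, analytic constraints $f_j(x(t))\le b_j(t)$ with $b_j'>0$ satisfy it for $(X,Y)=(L^\infty,L^1)$, however degenerate the functions $f_j$ are.

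Several ideas come from earlier work. Our description of the pw-AKKT solutions involves a convexification restricted by integrability, an effect analyzed by Mehlitz and Wachsmuth \cite{MW18,MW19} for decomposable sets and their limiting normal cones. The test objectives in Lemma \ref{optimal} are a measurable version of the construction in \cite{GT} and \cite[Theorem 6.11]{RW}. The argument for analytic data adapts the curve selection method of Kurdyka \cite{Kurdyka} and of Daniilidis and Drusvyatskiy \cite{DD}. It is related to the theorem of Bolte, Hochart and Pauwels \cite{BHP} that all but finitely many diagonal perturbations of a semialgebraic inequality system satisfy the Mangasarian-Fromovitz condition.

Section \ref{prelim} fixes the setting and recalls the results we use. The new qualifications are introduced and characterized in Section \ref{newcq}. Section \ref{criteria} contains sufficient criteria, and Section \ref{conclusion} concludes.

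\section{Preliminaries}\label{prelim}

We study the problem
$$
\begin{array}{ll}
\text{minimize} & P(x)=\displaystyle\int_0^T\phi(x(t),t)\dif t\\[2mm]
\text{subject to} & h(x(t),t)=0,\quad g(x(t),t)\le 0\quad\text{a.e. }t\in[0,T],\\
& x\in L^\infty([0,T];\R^n),
\end{array}
\eqno{\text{(CTP)}}
$$
where $\phi$, $h$ and $g$ are defined on $\R^n\times[0,T]$ and take values in $\R$, $\R^p$ and $\R^m$. The Euclidean norm is written $|\cdot|$, and $g^\pm=\max\{\pm g,0\}$ componentwise. We put $c=(h,g)$, denote by $A(x,t)$ the Jacobian of $c(\cdot,t)$ at $x$, and set
\[
\Omega(t)=\{x\in\R^n: h(x,t)=0,\ g(x,t)\le0\}.
\]
Multipliers are written $\lambda=(u,v)\in\Lambda:=\R^p\times\R^m_+$. Complementarity is expressed through
\[
e(x,\lambda,t)=\sum_{j=1}^m v_j\,g_j^-(x,t),\qquad
\Lambda(x,t)=\{\lambda\in\Lambda: e(x,\lambda,t)=0\}.
\]

Throughout, $\xb$ is a fixed feasible solution, and we abbreviate
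\[
\bar A(t)=A(\xb(t),t),\qquad \bar\Lambda(t)=\Lambda(\xb(t),t),\qquad \nabla\bar\phi(t)=\nabla_x\phi(\xb(t),t).
\]
The \emph{active constraints} at time $t$ are all the $h_i$, and those $g_j$ with $g_j(\xb(t),t)=0$. We call $\xb$ a \emph{local optimal solution} if it minimizes $P$ among the feasible solutions in some $L^\infty$-neighborhood of $\xb$.

The basic assumptions are those of \cite{Source}. For some $r>0$:
\begin{itemize}
\item[(H1)] $\phi(\cdot,t)$ is continuously differentiable for a.e.\ $t$, $\phi(x,\cdot)$ is measurable for each $x$, $\phi(\xb(\cdot),\cdot)$ is integrable, and there is an integrable $k_\phi$ such that, for a.e.\ $t$, $|\nabla_x\phi(x,t)|\le k_\phi(t)$ whenever $|x-\xb(t)|\le r$;
\item[(H2)] each component of $c$ has the properties listed in (H1).
\end{itemize}
The Lipschitz estimates also listed in \cite{Source} follow from these by the mean value theorem. Assumption (H2) is in force throughout. Statements about $\xb(t)$ at a fixed $t$ refer to the set of full measure on which $\xb(t)\in\Omega(t)$ and the data are continuously differentiable in $x$.

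Let $L^0$ be the space of real measurable functions on $[0,T]$, modulo equality almost everywhere. A linear subspace $Y\subset L^0$ is an \emph{ideal space} if $f_1\in L^0$, $f_2\in Y$ and $|f_1|\le|f_2|$ imply $f_1\in Y$. Examples are $L^0$ itself and the Lebesgue and Orlicz spaces. From now on, $X$ and $Y$ are ideal spaces and $L^\infty\subset X\subset L^1$.

\begin{definition}
An objective $\phi$ is \emph{$X$-admissible} if it satisfies (H1) and $|\nabla\bar\phi|\in X$. We call $\xb$ a \emph{$Y$-KKT solution} if there is a measurable $\lambda$ with $|\lambda|\in Y$ and
\[
\lambda(t)\in\bar\Lambda(t),\qquad \nabla\bar\phi(t)+\bar A(t)^\top\lambda(t)=0\quad\text{a.e. }t\in[0,T].
\]
\end{definition}

Thus the objectives of \cite{Source} are the $L^1$-admissible ones, and its KKT solutions are the $L^\infty$-KKT solutions.

\begin{definition}[\cite{AKKT,Source}]
Consider sequences of essentially bounded measurable functions $(x^k,\lambda^k):[0,T]\to\R^n\times\Lambda$ such that
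\begin{equation}\label{seq}
|x^k(t)-\xb(t)|<r,\quad x^k(t)\to\xb(t),\quad e(x^k(t),\lambda^k(t),t)\to0\quad\text{a.e. }t\in[0,T],
\end{equation}
and put $\psi^k(t)=A(x^k(t),t)^\top\lambda^k(t)$. We call $\xb$ a \emph{pw-AKKT solution} if, for some such sequence, $\nabla_x\phi(x^k(\cdot),\cdot)+\psi^k\rightharpoonup0$ weakly in $L^1([0,T];\R^n)$.
\end{definition}

Let $\W$ be the set of weak $L^1$-limits of all sequences $\{\psi^k\}$ arising from \eqref{seq}. This is the weak outer limit denoted by $\text{w-}\limsup_{(x,\theta)\to(\xb,0)}\mathcal M(x,\theta)$ in \cite{Source}. Under (H1), dominated convergence gives $\nabla_x\phi(x^k(\cdot),\cdot)\to\nabla\bar\phi$ in $L^1$. Hence, as in \cite[Lemma 3.2]{Source},
\begin{equation}\label{equiv}
\xb\text{ is a pw-AKKT solution}\iff-\nabla\bar\phi\in\W.
\end{equation}
\emph{AKKT-regularity} is the requirement that every $\psi\in\W$ have the form $\bar A^\top\lambda$, with $\lambda$ essentially bounded and $\lambda(t)\in\bar\Lambda(t)$ a.e. The result that we extend is the following.

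\begin{theorem}[{\cite[Theorems 3.1 and 3.2]{Source}}]\label{old}
AKKT-regularity holds at $\xb$ if and only if, for every $\phi$ satisfying (H1) for which $\xb$ is a pw-AKKT solution, $\xb$ is an $L^\infty$-KKT solution. In that case, local optimality of $\xb$ also implies that it is an $L^\infty$-KKT solution.
\end{theorem}

We need two standard tools. Subsets of $[0,T]\times\R^d$ are called measurable if they belong to the product of the Lebesgue and Borel $\sigma$-algebras. Carath\'eodory functions, such as $c$, $A$ and $e$, are measurable in this sense.
\begin{itemize}
\item[(T1)] \emph{Projection and selection} \cite[Chapter III]{CV}. If $G\subset[0,T]\times\R^d$ is measurable, then its projection $D$ onto $[0,T]$ is measurable, and there is a measurable $z:D\to\R^d$ with $(t,z(t))\in G$ for $t\in D$. If the sections of $G$ are closed, there is a sequence of such selections whose values are dense in each nonempty section.
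\item[(T2)] \emph{Young measures} (\cite[Theorem 6.2]{Pedregal} and the Dunford-Pettis theorem). If $\{\psi^k\}$ converges weakly in $L^1([0,T];\R^n)$, there are a subsequence and probability measures $\nu_t$ on $\R^n$ with the following property. For every Carath\'eodory function $f$ with $|f(w,t)|\le1+|w|$, the functions $f(\psi^k(\cdot),\cdot)$ converge weakly in $L^1$, along the subsequence, to $t\mapsto\int f(w,t)\dif\nu_t(w)$.
\end{itemize}

\section{The new constraint qualifications}\label{newcq}

In this section we compute $\W$, define two constraint qualifications, and prove that each is necessary and sufficient for its purpose. The following example shows why the classes $X$ and $Y$ matter.

\begin{example}\label{ex1}
Let $n=1$, with the single constraint $h(x,t)=x$, and let $\xb=0$. Taking $x^k=0$ and truncations of an integrable function as $\lambda^k$, we find $\W=L^1$. The functions $\bar A^\top\lambda$ with $\lambda$ bounded form only $L^\infty$. So AKKT-regularity fails, although the constraint is linear and of full rank. The obstruction is that the latter set is not closed in $L^1$; compare \cite[Remark 4.5]{BKMW}.
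\end{example}

For each $t$ we define three cones in $\R^n$:
\begin{align*}
K(t)&=\{\bar A(t)^\top\lambda:\lambda\in\bar\Lambda(t)\},\\
N(t)&=\{w: w\cdot(x-\xb(t))\le o(|x-\xb(t)|)\text{ for }x\in\Omega(t)\},\\
C(t)&=\{w:\exists\, x^k\to\xb(t),\ \lambda^k\in\Lambda\text{ with }e(x^k,\lambda^k,t)\to0,\ A(x^k,t)^\top\lambda^k\to w\}.
\end{align*}
The cone $K(t)$ is convex, and $N(t)$ is the regular normal cone to $\Omega(t)$. The equality $N(t)=K(t)$ is Guignard's condition at time $t$. The equality $C(t)=K(t)$ is a finite-dimensional strict constraint qualification of the kind studied in \cite{CCP,Strict}. For any of these cone-valued maps $F$, let
\[
\Sel(F)=\{\psi\in L^1([0,T];\R^n):\psi(t)\in F(t)\text{ a.e.}\}.
\]
The size of the multipliers is measured by
\begin{align*}
\mu(w,t)&=\min\{|\lambda|:\lambda\in\bar\Lambda(t),\ \bar A(t)^\top\lambda=w\},\\
\kappa(t)&=\sup\{\mu(w,t):w\in K(t),\ |w|\le1\},
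\end{align*}
where $\mu(w,t)=\infty$ if $w\notin K(t)$. Note that $\mu$ is positively homogeneous in $w$. The number $\kappa(t)$ is the Hoffman constant \cite{Hoffman} of the linearized active constraints, written in dual form.

\begin{lemma}\label{meas}
The maps $K$, $N$ and $C$ have measurable graphs, each $C(t)$ is closed, and $\mu$ and $\kappa$ are measurable. Moreover,
\begin{equation}\label{sing}
\kappa(t)\le1/\sigma(t)<\infty,
\end{equation}
where $\sigma(t)$ is the least singular value among all matrices whose rows are linearly independent gradients of active constraints at $\xb(t)$. If there is no such matrix, we set $\sigma(t)=\infty$.
\end{lemma}

\begin{proof}
Define
\begin{equation}\label{delta}
\delta(w,t)=\inf_{x\in\R^n,\ \lambda\in\Lambda}\big\{|x-\xb(t)|+e(x,\lambda,t)+|A(x,t)^\top\lambda-w|\big\}.
\end{equation}
The infimum may be restricted to rational $(x,\lambda)$. So $\delta$ is measurable in $t$, and it is $1$-Lipschitz in $w$. Since $C(t)=\{w:\delta(w,t)=0\}$, the assertions on $C$ follow.

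For $s\ge0$, define
\begin{equation}\label{omega}
\omega(s,w,t)=\sup\left\{\frac{(w\cdot(x-\xb(t)))^+}{|x-\xb(t)|}:x\in\Omega(t),\ 0<|x-\xb(t)|<s\right\},
\end{equation}
with $\sup\emptyset=0$. The supremum may be restricted to the values of a dense sequence of measurable selections of $\Omega$, given by (T1). Hence $\omega$ is jointly measurable, and $N(t)=\{w:\inf_k\omega(1/k,w,t)=0\}$ has a measurable graph.

Next,
\[
\mu(w,t)=\sup_{k\in\mathbb N}\ \inf_{\lambda\in\Lambda}\big\{|\lambda|+k|\bar A(t)^\top\lambda-w|+k\,e(\xb(t),\lambda,t)\big\}.
\]
Indeed, the right side is at most $\mu(w,t)$. If it is finite, the inner minimizers are bounded, and any cluster point of them gives the reverse inequality. Rational $\lambda$ again suffice, so $\mu$ is measurable, and so is the graph $\{\mu<\infty\}$ of $K$. The set $\{\kappa>\alpha\}$ is the projection of $\{(t,w):|w|\le1,\ \alpha<\mu(w,t)<\infty\}$, and is measurable by (T1).

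Finally, by Carath\'eodory's theorem for cones, each $w\in K(t)$ equals $\bar A(t)^\top\lambda$ for some $\lambda\in\bar\Lambda(t)$ whose nonzero entries correspond to linearly independent gradients. This gives \eqref{sing}.
\end{proof}

The next lemma identifies the gradients of the objectives for which $\xb$ is optimal.

\begin{lemma}\label{optimal}
The following statements hold.
\begin{itemize}
\item[(a)] If $\phi$ satisfies (H1) and $\xb$ is a local optimal solution, then $-\nabla\bar\phi\in\Sel(N)$.
\item[(b)] For each $\psi\in\Sel(N)$ there is a $\phi$ satisfying (H1), with $\nabla\bar\phi=-\psi$, for which $\xb$ is a global optimal solution.
\item[(c)] $K(t)\subset N(t)\subset C(t)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Choose $\rho\in(0,r]$ such that $\xb$ is optimal in the closed $L^\infty$-ball of radius $\rho$. Apply (T1) to
\[
\{(t,x):x\in\Omega(t),\ |x-\xb(t)|<\rho,\ \phi(x,t)<\phi(\xb(t),t)\}.
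\]
If its projection had positive measure, a selection extended by $\xb$ would be a feasible solution in that ball with smaller cost. Thus $\xb(t)$ is a local minimizer of $\phi(\cdot,t)$ on $\Omega(t)$ for a.e.\ $t$. A first-order expansion gives $-\nabla\bar\phi(t)\in N(t)$.

(b) With $\omega$ as in \eqref{omega}, put
\[
\omega_1(s,t)=\int_1^2\omega(s\tau,\psi(t),t)\dif\tau,\qquad
\Theta(s,t)=\int_0^{3s}\omega_1(\tau,t)\dif\tau .
\]
Both functions are measurable in $t$. For a.e.\ $t$, the function $\omega(\cdot,\psi(t),t)$ is nondecreasing, is bounded by $|\psi(t)|$, and tends to $0$ at $0$. Therefore $\omega_1(\cdot,t)$ is continuous and nondecreasing, vanishes at $0$, and satisfies $\omega(s,\psi(t),t)\le\omega_1(s,t)\le|\psi(t)|$. It follows that $\Theta(\cdot,t)$ is continuously differentiable, that its derivative vanishes at $0$ and is at most $3|\psi(t)|$, and that
\begin{equation}\label{theta}
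\Theta(s,t)\ge s\,\omega_1(2s,t)\ge s\,\omega(2s,\psi(t),t).
\end{equation}
Set
\[
\phi(x,t)=\Theta(|x-\xb(t)|,t)-\psi(t)\cdot(x-\xb(t)).
\]
This function is continuously differentiable in $x$, with $\phi(\xb(t),t)=0$, $\nabla\bar\phi=-\psi$ and $|\nabla_x\phi(x,t)|\le4|\psi(t)|$. So (H1) holds. By \eqref{omega} and \eqref{theta}, $\phi(\cdot,t)\ge0$ on $\Omega(t)$, and hence $\xb$ is globally optimal.

(c) For $\lambda\in\bar\Lambda(t)$, the function $\lambda\cdot c(\cdot,t)$ is nonpositive on $\Omega(t)$ and vanishes at $\xb(t)$. Its gradient $\bar A(t)^\top\lambda$ therefore lies in $N(t)$.

Now let $w\in N(t)$. The construction in (b), at this fixed $t$, gives a continuously differentiable $f$ with $f\ge0$ on $\Omega(t)$, $f(\xb(t))=0$ and $\nabla f(\xb(t))=-w$. As in the usual penalty argument, let $x^k$ minimize
\[
f(x)+|x-\xb(t)|^2+\tfrac k2|(h,g^+)(x,t)|^2\quad\text{over }|x-\xb(t)|\le1.
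\]
The minimum is at most $0$. So every cluster point $x^*$ lies in $\Omega(t)$ and satisfies $f(x^*)+|x^*-\xb(t)|^2\le0$. Hence $x^k\to\xb(t)$. For $\lambda^k=k(h,g^+)(x^k,t)$ we have $e(x^k,\lambda^k,t)=0$ and, for large $k$,
\[
A(x^k,t)^\top\lambda^k=-\nabla f(x^k)-2(x^k-\xb(t))\to w .
\]
Thus $w\in C(t)$.
\end{proof}

We now compute the weak outer limit.

\begin{theorem}\label{formula}
Under (H2),
\[
\W=\underbrace{\Sel(C)+\dots+\Sel(C)}_{n\text{ terms}}.
\]
In particular, $\W$ does not depend on $r$. If (H1) also holds, then $\xb$ is a pw-AKKT solution if and only if $-\nabla\bar\phi$ is a sum of $n$ integrable selections of $C$.
\end{theorem}

\begin{proof}
\emph{Step 1: each $\psi\in\Sel(C)$ is a strong limit.} By the definition of $C(t)$ and (T1), there are measurable $(y^k,\ell^k):[0,T]\to\R^n\times\Lambda$ such that, for a.e.\ $t$,
\[
|y^k(t)-\xb(t)|+e(y^k(t),\ell^k(t),t)+|A(y^k(t),t)^\top\ell^k(t)-\psi(t)|<\min\{r,1/k\}.
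\]
Choose $R_k$ so that the integral of $|\psi|$ over $\{|\ell^k|>R_k\}$ is at most $1/k$. Let $(x^k,\lambda^k)$ equal $(\xb,0)$ on this set and $(y^k,\ell^k)$ elsewhere. These functions are essentially bounded and satisfy \eqref{seq}, with both limits uniform. Moreover, $\|\psi^k-\psi\|_{L^1}\le(T+1)/k$.

\emph{Step 2: sums are weak limits.} Let $\psi=\psi_1+\dots+\psi_n$ with $\psi_i\in\Sel(C)$. Since $C(t)$ is a cone, Step 1 gives sequences $(x_i^k,\lambda_i^k)$ whose associated functions $\psi_i^k$ converge to $n\psi_i$ in $L^1$. Let $\chi_i^k$ be the indicator of the set where the fractional part of $kt$ lies in $[(i-1)/n,i/n)$. These $n$ sets partition $[0,T]$, and $\chi_i^k\to1/n$ weakly-$*$ in $L^\infty$. The sequence $(x^k,\lambda^k)=\sum_i\chi_i^k(x_i^k,\lambda_i^k)$ satisfies \eqref{seq}, and
\[
\psi^k=\sum_{i=1}^n\chi_i^k\,n\psi_i+\sum_{i=1}^n\chi_i^k(\psi_i^k-n\psi_i)\rightharpoonup\psi .
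\]
Hence $\psi\in\W$.

\emph{Step 3: weak limits are averages over $C(t)$.} Let $\psi^k\rightharpoonup\psi$, where $(x^k,\lambda^k)$ satisfies \eqref{seq}, and let $\nu_t$ be given by (T2). By \eqref{delta},
\[
\delta(\psi^k(t),t)\le|x^k(t)-\xb(t)|+e(x^k(t),\lambda^k(t),t)\to0\quad\text{a.e.}
\]
Taking $f=\min\{\delta,1\}$ in (T2) and using dominated convergence, we get $\nu_t(C(t))=1$ a.e. Taking for $f$ the coordinates of $w$, and then $|w|$, we get
\[
\psi(t)=\int w\dif\nu_t(w)\quad\text{a.e.},\qquad \beta\in L^1,\ \text{ where }\beta(t):=\int|w|\dif\nu_t(w).
\]

\emph{Step 4: reduction to $n$ integrable terms.} Let $Z(t)$ be the set of finite sums of vectors $(w,|w|)$ with $w\in C(t)$. Either $Z(t)=\{0\}$, or $Z(t)$ is the cone generated by the compact convex set $\operatorname{conv}\{w\in C(t):|w|=1\}\times\{1\}$. In both cases it is closed and convex, so it contains the average $(\psi(t),\beta(t))$ for a.e.\ $t$. Therefore
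\begin{equation}\label{decomp}
\psi(t)=\sum_{i=1}^lw_i,\qquad \sum_{i=1}^l|w_i|\le\beta(t),\qquad w_i\in C(t),
\end{equation}
for some $l\ge0$. Take $l$ minimal, so that no $w_i$ is zero.

Suppose that $\sum_i\alpha_iw_i=0$ with $\alpha\ne0$. After a change of sign we have $\sum_i\alpha_i|w_i|\ge0$. Then some $\alpha_i$ is positive, and we may normalize $\max_i\alpha_i=1$. The vectors $(1-\alpha_i)w_i$ again satisfy \eqref{decomp}, and one of them is zero. This contradicts minimality. Hence the $w_i$ are linearly independent, and $l\le n$.

Adding zeros, we see that \eqref{decomp} is solvable with $l=n$ for a.e.\ $t$. By Lemma \ref{meas} and (T1), the $w_i$ can be chosen measurably in $t$. They are dominated by $\beta$, and so belong to $\Sel(C)$. This proves the formula, and the last assertion follows from \eqref{equiv}.
\end{proof}

The sum cannot be replaced by the set of integrable selections of $C$, nor by that of its convex hull.

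\begin{example}\label{ex2}
Let $T=1$, $n=2$ and $\xb=0$, with the single constraint $h(x,t)=\xi^3+\zeta^3$, where $\xi=x_1+tx_2$ and $\zeta=x_1-tx_2$. Since $\nabla_xh=3(\xi^2+\zeta^2,\,t(\xi^2-\zeta^2))$, for $t>0$ we have
\[
C(t)=\{w:|w_2|\le t|w_1|\},\qquad \operatorname{conv}C(t)=\R^2 .
\]
Theorem \ref{formula} gives $\W=\{(f_1,f_2)\in L^1:f_2/t\in L^1\}$. One inclusion is clear, and the other follows from $(f_1,f_2)=(f_2/t,f_2)+(f_1-f_2/t,0)$. Thus $\xb$ is a pw-AKKT solution for $\phi=tx_2$, although $-\nabla\bar\phi(t)\notin C(t)$ for every $t>0$. It is not a pw-AKKT solution for $\phi=x_2$.
\end{example}

Lemma \ref{optimal} and Theorem \ref{formula} lead to the following definition. We write $\kappa X\subset Y$ if $\kappa f\in Y$ for all $f\in X$.

\begin{definition}
We say that \emph{$(X,Y)$-regularity} holds at $\xb$ if
\[
C(t)=K(t)\ \text{ a.e. }t\in[0,T]\qquad\text{and}\qquad\kappa X\subset Y.
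\]
We say that the \emph{$(X,Y)$-Guignard condition} holds at $\xb$ if
\[
N(t)=K(t)\ \text{ a.e. }t\in[0,T]\qquad\text{and}\qquad\kappa X\subset Y.
\]
\end{definition}

By Lemma \ref{optimal}(c), the first condition implies the second. We can now state the main result.

\begin{theorem}\label{main}
Let $\xb$ be a feasible solution at which (H2) holds, and let $X$ and $Y$ be ideal spaces with $L^\infty\subset X\subset L^1$.
\begin{itemize}
\item[(a)] $(X,Y)$-regularity holds at $\xb$ if and only if, for every $X$-admissible $\phi$,
\[
\xb\text{ is a pw-AKKT solution}\ \Longrightarrow\ \xb\text{ is a $Y$-KKT solution}.
\]
\item[(b)] The $(X,Y)$-Guignard condition holds at $\xb$ if and only if, for every $X$-admissible $\phi$,
\[
\xb\text{ is a local optimal solution}\ \Longrightarrow\ \xb\text{ is a $Y$-KKT solution}.
\]
\end{itemize}
Under either condition, the multiplier in the corresponding implication can be chosen with
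\begin{equation}\label{bound}
|\lambda(t)|\le\kappa(t)\,|\nabla\bar\phi(t)|\quad\text{a.e. }t\in[0,T],
\end{equation}
and $\kappa$ is, up to null sets, the smallest nonnegative function for which this is always possible.
\end{theorem}

\begin{proof}
Let $F=C$ in case (a) and $F=N$ in case (b).

\emph{Sufficiency.} Assume that $F(t)=K(t)$ a.e.\ and $\kappa X\subset Y$, and let $\phi$ be an $X$-admissible objective satisfying the premise of the implication. In case (a), Theorem \ref{formula} writes $-\nabla\bar\phi(t)$ as a sum of elements of the convex cone $K(t)$. In case (b) we use Lemma \ref{optimal}(a). In both cases $-\nabla\bar\phi(t)\in K(t)$ a.e. By the definition of $\kappa$, almost every section of the measurable set
\[
\{(t,\lambda):\lambda\in\bar\Lambda(t),\ \bar A(t)^\top\lambda=-\nabla\bar\phi(t),\ |\lambda|\le\kappa(t)|\nabla\bar\phi(t)|\}
\]
is nonempty. A measurable selection is a multiplier satisfying \eqref{bound}. Since $\kappa|\nabla\bar\phi|\in Y$ and $Y$ is an ideal space, $|\lambda|\in Y$.

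\emph{Necessity.} Assume the implication, and let $\psi\in\Sel(F)$ with $|\psi|\in X$. There is an $X$-admissible $\phi$ with $\nabla\bar\phi=-\psi$ that satisfies the premise. In case (a), take $\phi(x,t)=-\psi(t)\cdot x$ and use Theorem \ref{formula}. In case (b), use Lemma \ref{optimal}(b). The resulting multiplier satisfies $|\lambda(t)|\ge\mu(\psi(t),t)$. Hence
\begin{equation}\label{test}
\mu(\psi(\cdot),\cdot)\text{ is finite a.e.\ and belongs to }Y.
\end{equation}

Apply (T1) to $\{(t,w):w\in F(t)\setminus K(t),\ |w|=1\}$, and extend a selection by zero. This gives $\psi\in\Sel(F)$ with $|\psi|\in L^\infty\subset X$, and $\mu(\psi(t),t)=\infty$ whenever $F(t)\ne K(t)$. By \eqref{test}, $F(t)=K(t)$ a.e.

Next, fix $\varepsilon\in(0,1)$. By (T1) there is a measurable $w$ with
\[
w(t)\in K(t),\qquad|w(t)|\le1,\qquad\mu(w(t),t)\ge(1-\varepsilon)\kappa(t).
\]
Given $f\in X$, apply \eqref{test} to $\psi=|f|w$. Since $\mu(\psi(t),t)\ge(1-\varepsilon)\kappa(t)|f(t)|$, we obtain $\kappa f\in Y$.

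\emph{Minimality of $\kappa$.} Suppose that \eqref{bound} can always be achieved with some $\kappa_1\ge0$ in place of $\kappa$. The choice $\psi=w$ gives $(1-\varepsilon)\kappa\le\kappa_1|w|\le\kappa_1$ a.e. Let $\varepsilon\to0$ along a sequence.
\end{proof}

For the usual spaces, the condition on $\kappa$ is explicit.

\begin{corollary}\label{lebesgue}
Let $X=L^a$ with $1\le a\le\infty$. In Theorem \ref{main}, the condition $\kappa X\subset Y$
\begin{itemize}
\item[(a)] always holds if $Y=L^0$;
\item[(b)] is equivalent to $\kappa\in L^q$, where $1/q=1/b-1/a$, if $Y=L^b$ with $1\le b\le a$;
\item[(c)] is equivalent to $\kappa=0$ a.e.\ if $Y=L^b$ with $a<b\le\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) follows from Lemma \ref{meas}. In (b), sufficiency is H\"older's inequality. For necessity, take $f=1$ if $a=\infty$. If $a<\infty$, then $\kappa^bf\in L^1$ for all $f\in L^{a/b}$, and the converse of H\"older's inequality gives $\kappa^b\in L^{q/b}$. For (c), if $\kappa\ge\varepsilon>0$ on a set of positive measure, choose $f\in L^a\setminus L^b$ supported in that set.
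\end{proof}

In particular, bounded gradients give bounded multipliers at pw-AKKT solutions exactly when $C(t)=K(t)$ a.e.\ and $\kappa\in L^\infty$. The setting of Theorem \ref{old} falls under (c), and we can describe it completely.

\begin{corollary}\label{trivial}
AKKT-regularity holds at $\xb$ if and only if, for a.e.\ $t$, every active constraint vanishes identically on a neighborhood of $\xb(t)$.
\end{corollary}

\begin{proof}
By Theorems \ref{old} and \ref{main}, AKKT-regularity is $(L^1,L^\infty)$-regularity. Since $\kappa(t)=0$ exactly when $K(t)=\{0\}$, Corollary \ref{lebesgue}(c) shows that it amounts to $C(t)=\{0\}$ a.e. Fix $t$.

Suppose that the active constraints vanish near $\xb(t)$. In the definition of $C(t)$, the condition $e\to0$ forces the multipliers of the inactive constraints to tend to zero. Hence $C(t)=\{0\}$.

Conversely, let $f$ be an active constraint at time $t$ that vanishes on no neighborhood of $\xb(t)$. The inequality $|\nabla f|\le k|f|$ cannot hold throughout the ball of radius $1/k$ about $\xb(t)$, because Gronwall's lemma along its radii would give $f=0$ there. So there are $x^k\to\xb(t)$ with $|\nabla f(x^k)|>k|f(x^k)|$. Give $f$ the multiplier $1/|\nabla f(x^k)|$ and all other constraints the multiplier $0$. Then $e(x^k,\lambda^k,t)\le1/k$ and $|A(x^k,t)^\top\lambda^k|=1$. Passing to a subsequence, we find a unit vector in $C(t)$.
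\end{proof}

Thus AKKT-regularity implies $(X,Y)$-regularity for all $X$ and $Y$, but under it the KKT conditions reduce to $\nabla\bar\phi=0$. In Example \ref{ex1}, on the other hand, $C(t)=K(t)=\R$ and $\kappa=1$, so $(X,X)$-regularity holds for every $X$. The next example separates the two new qualifications.

\begin{example}
Take the constraints $x_1x_2=0$ and $-x_1\le0$ at $\xb=(0,1)$, as in \cite[Example 3.1]{Source}. Here $N(t)=K(t)=\R\times\{0\}$ and $\kappa=1$, so the $(X,X)$-Guignard condition holds. The choice $x^k=(-1/k,1)$, $\lambda^k=(k,k)$ shows that $(0,-1)\in C(t)$. Hence $(X,Y)$-regularity fails for all $X$ and $Y$.
\end{example}

\begin{remark}
The necessity proof of Theorem \ref{main}(a) uses only linear objectives and the sequences from Step 1 of Theorem \ref{formula}. The weakest qualification is therefore unchanged if pw-AKKT sequences are required to converge uniformly in \eqref{seq} and to have Lagrangian gradients tending to zero in the $L^1$-norm. By Lemma \ref{optimal}, local optimal solutions always admit such sequences.
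\end{remark}

\section{Sufficient criteria for the new qualifications}\label{criteria}

We give two kinds of criteria. The first consists of classical finite-dimensional conditions, imposed at each time separately. The second uses derivatives with respect to time. Neither assumes anything about approximating sequences of multipliers.

In our notation, CCP holds at $\xb(t)$ if every limit of vectors $A(x^k,t)^\top\lambda^k$, with $x^k\to\xb(t)$ and $\lambda^k\in\bar\Lambda(t)$, lies in $K(t)$. The Mangasarian-Fromovitz condition (MFCQ) is equivalent to the existence of $\eta(t)>0$ with
\begin{equation}\label{mf}
|\bar A(t)^\top\lambda|\ge\eta(t)|\lambda|\quad\text{for all }\lambda\in\bar\Lambda(t).
\end{equation}
The constant rank condition (CRCQ) requires the gradients of each family of active constraints to have constant rank near $\xb(t)$. Both MFCQ and CRCQ imply CCP \cite{CCP}. The finite-dimensional facts behind the next theorem are known (for the error bound see, e.g., \cite{GY}). What Theorem \ref{main} adds is that the neighborhoods involved may depend on $t$ arbitrarily.

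\begin{theorem}\label{pointwise}
Assume (H2), and let $\alpha\ge0$ be a measurable function with $\alpha X\subset Y$.
\begin{itemize}
\item[(a)] If, for a.e.\ $t$, CCP holds at $\xb(t)$ and $1/\sigma(t)\le\alpha(t)$, then $(X,Y)$-regularity holds.
\item[(b)] If, for a.e.\ $t$, \eqref{mf} holds with $1/\eta(t)\le\alpha(t)$, then $(X,Y)$-regularity holds.
\item[(c)] If, for a.e.\ $t$, $\dist(x,\Omega(t))\le\alpha(t)|(h,g^+)(x,t)|$ for all $x$ near $\xb(t)$, then the $(X,Y)$-Guignard condition holds.
\end{itemize}
\end{theorem}

\begin{proof}
In the definition of $C(t)$, the multipliers of the inactive constraints tend to zero. They can therefore be set to zero without changing the limit. Hence CCP gives $C(t)=K(t)$. Now (a) follows from \eqref{sing}, and (b) follows because \eqref{mf} gives $\kappa(t)\le1/\eta(t)$.

For (c), fix $t$ and let $\Pi$ be the projection onto $\bar\Lambda(t)$. For $d\in\R^n$ and $s\downarrow0$,
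\[
|(h,g^+)(\xb(t)+sd,t)|=s|\Pi(\bar A(t)d)|+o(s).
\]
Let $y_s$ be a point of $\Omega(t)$ nearest to $\xb(t)+sd$, so that $|y_s-\xb(t)|\le2s|d|$. For $w\in N(t)$ with $|w|\le1$,
\[
s\,w\cdot d\le w\cdot(y_s-\xb(t))+|\xb(t)+sd-y_s|\le s\,\alpha(t)|\Pi(\bar A(t)d)|+o(s).
\]
Thus $w\cdot d\le\alpha(t)|\Pi(\bar A(t)d)|$ for all $d$. The right side is the support function of the compact convex set $\{\bar A(t)^\top\lambda:\lambda\in\bar\Lambda(t),\ |\lambda|\le\alpha(t)\}$, which must therefore contain $w$. So $N(t)=K(t)$ and $\kappa(t)\le\alpha(t)$.
\end{proof}

For example, the full rank and boundedness hypotheses of \cite{MO19} give \eqref{mf} with a constant $\eta$. Under (H1) and (H2), the first-order conditions of that paper therefore hold at all pw-AKKT solutions with $\nabla\bar\phi$ bounded. The uniform modulus of continuity imposed there on the constraint gradients is not needed.

For the second kind of criterion we assume:
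\begin{itemize}
\item[(H3)] $c$ is defined and continuously differentiable in $(x,t)$ on $\R^n\times U$, where $U$ is an open interval containing $[0,T]$.
\end{itemize}
This implies (H2). Regard $h=0$, $g\le0$ as one system in the variable $(x,t)\in\R^{n+1}$, which we call the \emph{extended system}. Let $\hat K(t)$, $\hat C(t)$ and $\hat\kappa(t)$ be defined for this system at the point $(\xb(t),t)$, in the same way as $K(t)$, $C(t)$ and $\kappa(t)$. For instance,
\[
\hat K(t)=\big\{\big(\bar A(t)^\top\lambda,\ \lambda\cdot\partial_tc(\xb(t),t)\big):\lambda\in\bar\Lambda(t)\big\}.
\]
The next lemma bounds the last component of these vectors in terms of the first. It needs no constraint qualification.

Its proof uses the following facts about the o-minimal structure $\R_{\rm an}$; see \cite{vdDM}. Semialgebraic sets and restrictions of real analytic functions to compact boxes are definable, and so is every set described from them by a first-order formula. Definable subsets of $\R$ are finite unions of points and intervals. A definable family of nonempty sets has a definable selection. The domain of a real definable function of one variable splits into finitely many points and open intervals on which the function is continuously differentiable and monotone. Near a finite endpoint $t_0$ of such an interval, the function is either identically zero or asymptotic to $M|t-t_0|^\theta$, with $M\ne0$ and $\theta$ rational.

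\begin{lemma}\label{time}
Assume (H3). In each of the following cases there is a finite measurable function $\gamma\ge0$ such that
\begin{equation}\label{slope}
|\tau|\le\gamma(t)|w|\quad\text{for all }(w,\tau)\in\hat K(t),\quad\text{a.e. }t\in[0,T].
\end{equation}
\begin{itemize}
\item[(a)] If $\xb$ has a representative that is differentiable a.e., one can take $\gamma=|\xb'|$.
\item[(b)] If $c$ is real analytic or semialgebraic, one can take $\gamma\in L^q$ for some $q>1$, with $\gamma$ and $q$ depending only on $c$, $T$ and a bound $R\ge\|\xb\|_{L^\infty}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $y$ be differentiable at $t\in(0,T)$, with $y(t)\in\Omega(t)$ and $y(s)\in\Omega(s)$ for a.e.\ $s$ near $t$. Fix $\lambda\in\Lambda(y(t),t)$. The function $s\mapsto\lambda\cdot c(y(s),s)$ vanishes at $t$ and is nonpositive for a.e.\ $s$ near $t$. Its derivative at $t$ is therefore zero, that is,
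\begin{equation}\label{chain}
\lambda\cdot\partial_tc(y(t),t)=-\big(A(y(t),t)^\top\lambda\big)\cdot y'(t).
\end{equation}
Taking $y=\xb$ proves (a).

For (b), first let $y$ be any bounded definable function on a subset of $[0,T]$. Its components are piecewise monotone, so $y'$ is integrable. Hence, at each of the finitely many endpoints, the exponent $\theta$ of $|y'|$ exceeds $-1$. Consequently,
\begin{equation}\label{curve}
|y'|\in L^q\quad\text{for some }q>1.
\end{equation}

Now define
\begin{align*}
Q(t)&=\{(x,\lambda):x\in\Omega(t),\ |x|\le R,\ \lambda\in\Lambda(x,t),\ |A(x,t)^\top\lambda|\le1\},\\
\gamma(t)&=\sup\{|\lambda\cdot\partial_tc(x,t)|:(x,\lambda)\in Q(t)\}.
\end{align*}
These objects are definable, since $(x,t)$ stays in a compact box and the dependence on $\lambda$ is semialgebraic. We have $(\xb(t),0)\in Q(t)$ for a.e.\ $t$, so $Q(t)$ is empty for at most finitely many $t$.

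Suppose that $\gamma=\infty$ on an interval $(t_0,t_1)$. Then there is a definable selection $(y(t),\lambda(t))\in Q(t)$ on this interval with $|\lambda(t)\cdot\partial_tc(y(t),t)|\ge1/(t-t_0)$. By \eqref{chain}, $|y'(t)|\ge1/(t-t_0)$ for all but finitely many $t$ in the interval, contradicting \eqref{curve}. So $\gamma$ is finite outside a finite set.

Outside that set, choose a definable selection with $|\lambda(t)\cdot\partial_tc(y(t),t)|\ge\gamma(t)/2$. By \eqref{chain}, $\gamma\le2|y'|$ a.e., and so $\gamma\in L^q$ for some $q>1$. Finally, for a.e.\ $t$, every $(w,\tau)\in\hat K(t)$ with $|w|\le1$ satisfies $|\tau|\le\gamma(t)$. Since $\hat K(t)$ is a cone, \eqref{slope} follows.
\end{proof}

\begin{theorem}\label{extended}
Assume (H3) and
\begin{equation}\label{hat}
\hat C(t)=\hat K(t)\ \text{ a.e. }t\in[0,T],\qquad\hat\kappa\in L^\infty.
\end{equation}
\begin{itemize}
\item[(a)] If $\xb$ has bounded variation, then $(L^\infty,L^1)$-regularity holds. If $\xb$ is Lipschitz, then $(X,X)$-regularity holds for every $X$.
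\item[(b)] If $c$ is real analytic or semialgebraic, then $(L^\infty,L^q)$-regularity holds for some $q>1$, with no further assumption on $\xb$.
\end{itemize}
Condition \eqref{hat} holds at every feasible solution if, at each $(x,t)$ with $t\in[0,T]$ and $x\in\Omega(t)$, the extended system satisfies MFCQ or CRCQ.
\end{theorem}

\begin{proof}
Let $\gamma$ be given by Lemma \ref{time}. Fix $t$ at which \eqref{slope} holds and $\hat C(t)=\hat K(t)$. Let $w\in C(t)$, with associated sequences $x^k$ and $\lambda^k$, and put $\tau^k=\lambda^k\cdot\partial_tc(x^k,t)$.

If $|\tau^k|\to\infty$ along a subsequence, then the points $(x^k,t)$ and the multipliers $\lambda^k/|\tau^k|$ show that $(0,1)$ or $(0,-1)$ belongs to $\hat C(t)=\hat K(t)$. This contradicts \eqref{slope}. Hence a subsequence of $\{\tau^k\}$ converges to some $\tau$, and $(w,\tau)\in\hat C(t)=\hat K(t)$. So there is $\lambda\in\bar\Lambda(t)$ with $\bar A(t)^\top\lambda=w$ and
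\[
|\lambda|\le\hat\kappa(t)|(w,\tau)|\le\hat\kappa(t)(1+\gamma(t))|w|.
\]
We conclude that $C(t)=K(t)$ and $\kappa(t)\le\hat\kappa(t)(1+\gamma(t))$ a.e. Parts (a) and (b) follow, since $\gamma$ belongs to $L^1$, $L^\infty$ and $L^q$ in the three respective cases.

For the last assertion, MFCQ and CRCQ give $\hat C(t)=\hat K(t)$, as in the proof of Theorem \ref{pointwise}. The set $\Gamma=\{(x,t):t\in[0,T],\ x\in\Omega(t),\ |x|\le\|\xb\|_{L^\infty}\}$ is compact. It therefore suffices to bound the Hoffman constant of the extended system near each $z\in\Gamma$. Constraints active at points of $\Gamma$ close to $z$ are also active at $z$. Under MFCQ, the analogue of \eqref{mf} at $z$ then persists nearby with half the constant. Under CRCQ, a family of active gradients that is independent at a nearby point is independent at $z$. Its least singular value thus stays bounded away from zero near $z$, and \eqref{sing} applies.
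\end{proof}

\begin{corollary}\label{resources}
Suppose that the constraints are $f_j(x(t))\le b_j(t)$, $j=1,\dots,m$, where the $f_j$ are real analytic on $\R^n$, the $b_j$ are real analytic near $[0,T]$, and $b_j'>0$ on $[0,T]$. Let $\xb$ be a pw-AKKT solution, for instance a local optimal solution, for an $L^\infty$-admissible objective. Then $\xb$ is an $L^q$-KKT solution for some $q>1$.
\end{corollary}

\begin{proof}
Every constraint function $f_j(x)-b_j(t)$ has negative derivative in the direction $(0,1)\in\R^n\times\R$, so the extended system satisfies MFCQ. Apply Theorems \ref{extended}(b) and \ref{main}(a).
\end{proof}

No single exponent $q>1$ works for all data.

\begin{example}
For $l\in\mathbb N$, minimize $-\int_0^1x(t)\dif t$ subject to $x(t)^{2l}\le t$. The optimal solution is $\xb(t)=t^{1/(2l)}$, and its unique multiplier is
\[
v(t)=\kappa(t)=\frac1{2l}\,t^{-1+1/(2l)}.
\]
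It belongs to $L^q$ exactly when $q<2l/(2l-1)$. In particular, no theorem producing bounded multipliers applies to this problem, whereas Corollary \ref{resources} does.
\end{example}

\section{Conclusion}\label{conclusion}

For every pair of integrability classes, we have found the weakest constraint qualification under which pw-AKKT solutions of (CTP) are KKT solutions, and the weakest one under which local optimal solutions are. Each consists of a finite-dimensional condition at almost every time, which governs the existence of measurable multipliers, and a condition on $\kappa$, which governs their size. The first qualification applies, in particular, to the pw-AKKT solutions produced by the augmented Lagrangian method of \cite{AKKT}.

Our proofs use the fact that the constraints of (CTP) do not couple different times. Whether a comparable description exists for the asymptotic regularity of mixed constrained control problems \cite{AWMP} is a natural question for further work.

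\begin{thebibliography}{99}
\small

\bibitem{AHM} R. Andreani, G. Haeser and J. M. Mart\'inez. On sequential optimality conditions for smooth constrained optimization. \emph{Optimization}, 60:627--641, 2011.

\bibitem{CCP} R. Andreani, J. M. Mart\'inez, A. Ramos and P. J. S. Silva. A cone-continuity constraint qualification and algorithmic consequences. \emph{SIAM J. Optim.}, 26:96--110, 2016.

\bibitem{Strict} R. Andreani, J. M. Mart\'inez, A. Ramos and P. J. S. Silva. Strict constraint qualifications and sequential optimality conditions for constrained optimization. \emph{Math. Oper. Res.}, 43:693--717, 2018.

\bibitem{Bellman} R. Bellman. Bottleneck problems and dynamic programming. \emph{Proc. Natl. Acad. Sci. USA}, 39:947--951, 1953.

\bibitem{BHP} J. Bolte, A. Hochart and E. Pauwels. Qualification conditions in semialgebraic programming. \emph{SIAM J. Optim.}, 28:1867--1891, 2018.

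\bibitem{BKMW} E. B\"orgens, C. Kanzow, P. Mehlitz and G. Wachsmuth. New constraint qualifications for optimization problems in Banach spaces based on asymptotic KKT conditions. \emph{SIAM J. Optim.}, 30:2956--2982, 2020.

\bibitem{CV} C. Castaing and M. Valadier. \emph{Convex Analysis and Measurable Multifunctions}. Lecture Notes in Mathematics 580, Springer, 1977.

\bibitem{DD} A. Daniilidis and D. Drusvyatskiy. Sweeping by a tame process. \emph{Ann. Inst. Fourier}, 67:2201--2223, 2017.

\bibitem{MO19} M. R. C. do Monte and V. A. de Oliveira. A full rank condition for continuous-time optimization problems with equality and inequality constraints. \emph{TEMA}, 20:15--35, 2019. See also arXiv:1802.03378.

\bibitem{MO20} M. R. C. do Monte and V. A. de Oliveira. Necessary conditions for continuous-time optimization under the Mangasarian-Fromovitz constraint qualification. \emph{Optimization}, 69:777--798, 2020.

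\bibitem{MO21} M. R. C. do Monte and V. A. de Oliveira. A constant rank constraint qualification in continuous-time nonlinear programming. \emph{Set-Valued Var. Anal.}, 29:61--81, 2021.

\bibitem{AKKT} M. R. C. do Monte, R. B. Moreira and V. A. de Oliveira. Asymptotic KKT conditions for continuous-time nonlinear programming. arXiv:2605.12751, 2026.

\bibitem{vdDM} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84:497--540, 1996.

\bibitem{GY} H. Gfrerer and J. J. Ye. New constraint qualifications for mathematical programs with equilibrium constraints via variational analysis. \emph{SIAM J. Optim.}, 27:842--865, 2017.

\bibitem{GT} F. J. Gould and J. W. Tolle. A necessary and sufficient qualification for constrained optimization. \emph{SIAM J. Appl. Math.}, 20:164--172, 1971.

\bibitem{Hoffman} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Natl. Bur. Stand.}, 49:263--265, 1952.

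\bibitem{Kurdyka} K. Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier}, 48:769--783, 1998.

\bibitem{MW18} P. Mehlitz and G. Wachsmuth. The limiting normal cone to pointwise defined sets in Lebesgue spaces. \emph{Set-Valued Var. Anal.}, 26:449--467, 2018.

\bibitem{MW19} P. Mehlitz and G. Wachsmuth. The weak sequential closure of decomposable sets in Lebesgue spaces and its application to variational geometry. \emph{Set-Valued Var. Anal.}, 27:265--294, 2019.

\bibitem{AWMP} R. B. Moreira and V. A. de Oliveira. A new constraint qualification for mixed constrained optimal control. arXiv:2605.16021, 2026.

\bibitem{Source} R. B. Moreira, M. R. C. do Monte and V. A. de Oliveira. A new constraint qualification for continuous-time nonlinear programming based on asymptotic KKT conditions. arXiv:2605.29898, 2026.

\bibitem{Pedregal} P. Pedregal. \emph{Parametrized Measures and Variational Principles}. Birkh\"auser, 1997.

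\bibitem{Reiland} T. W. Reiland. Optimality conditions and duality in continuous programming. I. Convex programs and a theorem of the alternative. \emph{J. Math. Anal. Appl.}, 77:297--325, 1980.

\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem{Zalmai} G. J. Zalmai. The Fritz John and Kuhn-Tucker optimality conditions in continuous-time nonlinear programming. \emph{J. Math. Anal. Appl.}, 110:503--518, 1985.

\end{thebibliography}
\end{document}
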